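# A sharp consistency threshold for deterministic predictive mean matching with learned regression functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive mean matching (PMM) uses the donors twice: to fit a regression function and to supply the imputed values. We determine when this reuse is harmless. Suppose that there are $n$ donors, each recipient receives $k=o(n)$ of them, the fit has error of order $r\to0$, and the regression model has comparison dimension $d$. For bounded outcomes whose conditional mean has a bounded density, predicted-to-predicted matching (PMM A) is consistent for all such fits if and only if $\min(d,n)\log(1+nr/k)=o(n)$. With a bounded density ratio, its worst-case error has order $\min\{1,\,r+\sqrt{d\log(nr/k)/n}\}$ once $d$ and $nr/k$ exceed constants, apart from the sampling error of the survey. The sufficiency part needs no smoothness, uniform convergence, stability of the fit or condition on donor reuse. We also identify the limit of predicted-to-observed matching (PMM B) under $L^1$ convergence of the fit.

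Keywords: data integration, mass imputation, non-probability surveys, overfitting, VC dimension

## 1 Introduction

Web panels and administrative files often record a study variable that probability surveys lack. Their selection mechanism is unknown, so they are usually combined with a probability sample that shares their covariates (see Wu, 2022). Mass imputation does this by filling in the study variable for the whole probability sample.

The imputed values may be predictions from a parametric or non-parametric model (Kim et al., 2021; Chen et al., 2022). They may also be observed values of nearest neighbours in the covariate space (Yang et al., 2021; Liu et al., 2026). PMM (Rubin, 1986; Little, 1988) imputes observed values but finds the neighbours on the scale of a fitted regression. The matches then depend on the outcomes that they pass on.

Yang and Kim (2020) studied PMM for item non-response, with a parametric model of fixed dimension. The work closest to ours is that of Czerniawska, Chlebicki, Chrostowski and Beręsewicz (2024), henceforth CCCB. Their consistency theorems for PMM A assume a Lipschitz parametric model, an asymptotically linear coefficient estimator, fixed $k$ and diffuse donor weights. Their Remark 2 leaves non-parametric PMM A open and suggests a leave-one-out stability condition. It also asks whether uniform convergence of the fit, which they use for PMM B, can be weakened.

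In causal inference, Hansen (2008) and Abadie et al. (2018) pointed out the danger of fitting a prognostic score on the units being compared. Limit theory for estimated scores has used discretised coefficients (Abadie & Imbens, 2016) or sample splitting (Kormos et al., 2023). Antonelli et al. (2018) gave a rate for matching on two sparse lasso scores. Devroye et al. (1996, Chapter 26) treated nearest neighbour classification with a data-selected metric. We know of no earlier necessary and sufficient condition for PMM. This paper makes three contributions.

1. We prove consistency of PMM A for general fitted functions, with fixed or growing $k$. The fit need only converge in probability, and its limit need only determine the true regression function.
2. We prove that the resulting condition is sharp, and we give finite-sample upper and lower bounds that agree up to constants.
3. We find the limit of PMM B for every $L^1$-consistent fit.

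Section 2 gives the setting and assumptions, and Section 3 states the results. The proofs follow the conclusions, in the Appendix.

## 2 Basic setup

### 2.1 Notation and motivation

The population is $(\tilde X_i,\tilde Y_i)$, $i\le N$, and the target is $\mu_y=N^{-1}\sum_i\tilde Y_i$. A probability sample $S_{\rm P}$ of size $n_{\rm P}$ provides covariates and inclusion probabilities $\pi_i>0$. The non-probability sample consists of the donors $(X_j,Y_j)$, $j\le n$. Covariates take values in any measurable space. Their law is $P$ in the population and $Q$ among the donors. Limits are taken as $n\to\infty$.

The fit $\hat m$ is any jointly measurable function of the donor data and a covariate value. It belongs to a non-random class $\mathcal F$, which may depend on $n$. The *comparison dimension* of $\mathcal F$ is the VC dimension of the sets
$$C_f=\{(x,x',x''):|f(x)-f(x')|<|f(x)-f(x'')|\},\qquad f\in\mathcal F .$$
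We write $d\in[1,\infty]$ for an upper bound on it. The value $d=\infty$ places no restriction on the fit.

### 2.2 Predictive mean matching algorithms

Each $i\in S_{\rm P}$ receives $k$ donors $\hat\nu(i,1),\dots,\hat\nu(i,k)$.

- **PMM A** takes those with the smallest values of $|\hat m(\tilde X_i)-\hat m(X_j)|$.
- **PMM B** takes those with the smallest values of $|\hat m(\tilde X_i)-Y_j|$.

Each recipient breaks ties by its own independent, uniformly random ordering of the donors. The estimators $\hat\mu_A$ and $\hat\mu_B$ both have the form
$$\frac1N\sum_{i\in S_{\rm P}}\frac1{\pi_ik}\sum_{t=1}^kY_{\hat\nu(i,t)}=\sum_{j=1}^nW_jY_j ,$$
where $W_j$ is the total weight given to donor $j$. An estimator is consistent if its difference from $\mu_y$ tends to zero in probability.

### 2.3 Assumptions

**(S1)** The population and the donors are independent i.i.d. samples from two fixed laws. Both have integrable outcomes and the same regression function $m$. Moreover $P\ll Q$, and we put $w=dP/dQ$.

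**(S2)** Given the population, $S_{\rm P}$ is independent of the donors and the tie-breaking. For all values $z_i\in[-1,1]$, the design variance of $N^{-1}\sum_{i\in S_{\rm P}}z_i/\pi_i$ is at most $C_0/n_{\rm P}$. In asymptotic statements, $n_{\rm P}\to\infty$ and $k/n\to0$.

**(M1)** There are a fixed function $g$, a Borel function $\phi$ with $m=\phi(g)$, and positive numbers $r=r_n\to0$ such that $\hat m(X)-g(X)=O_P(r)$. This holds both when $X$ is a new draw from $Q$ and when $X$ is the covariate of a uniformly chosen donor.

**(M2)** For every $\zeta>0$,
$$\lim_{b\to\infty}\limsup_n\mathbb P\Big[\sum_jW_j|Y_j|\mathbf 1\{|Y_j|>b\}>\zeta\Big]=0.$$

We also use the concentration function $\omega(r)=\sup_yQ(|g-y|\le r)$. It satisfies $\omega\le1$ and $\omega(Lr)\le L\omega(r)$ for integers $L\geq1$.

### 2.4 Discussion regarding the assumptions

Assumption (S1) allows an unbounded density ratio and, like CCCB, ignores overlap between the samples. In this sampling model their assumption (A4), read literally, implies $P\ll Q$, because it requires every covariate set of positive probability to contain donors eventually.

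Correct specification is the case $g=m$ of (M1). Other choices cover, for example, a wrong link function. Convergence in probability at the two kinds of points gives (M1) for some $r\to0$.

Assumption (M2) says that the imputed values are uniformly integrable. It holds for bounded outcomes. For PMM A it also holds if $w$ is bounded, $\mathbb EY_1^2<\infty$ and $d\log n=O(\sqrt n)$; see Appendix A.3.

A linear model with $p$ regressors has comparison dimension at most $25p$. Indeed, $C_f$ is determined by four strict linear inequalities in the coefficients. By Sauer's lemma, shattering $T\ge p$ triples requires $2^T\le(eT/p)^{4p}$, and hence $T<25p$. A model with $p$ parameters that is evaluated by $t$ arithmetic operations and comparisons has dimension $O(pt)$. If exponentials are allowed, the bound is $O(p^2t^2)$ (Anthony & Bartlett, 1999, Theorems 8.4 and 8.14). This covers logistic regression, splines, trees and neural networks.

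## 3 Main results

### 3.1 Consistency of PMM A

The proof counts the substantially different matchings that functions close to $g$ can produce. It then bounds the weighted residuals for all of them at once.

**Theorem 1.** *Under (S1), (S2), (M1) and (M2), the estimator $\hat\mu_A$ is consistent if*
$$\min(d,n)\,\log\Big(1+\frac{n\,\omega(r)}k\Big)=o(n).\tag{1}$$

In particular, $d\log(n/k)=o(n)$ suffices for every distribution and every speed of convergence of the fit. Alternatively, $n\omega(r)=o(k)$ suffices for every learning method. For models of finite comparison dimension, the theorem removes the Lipschitz, linear representation and donor reuse conditions from Theorems 2 and 3 of CCCB.

**Remark 1** (Regarding the dimension). Those three conditions cannot replace a restriction such as (1). Let $P=Q$ be uniform on $[0,1]$, let $Y$ be an independent fair sign, and let $k=1$. List the continuous piecewise linear maps $[0,1]\to[0,1]$ with rational vertices as $f_1,f_2,\dots$, each infinitely often.

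Set $m(x,2^{-q})=2^{-q}f_q(x)$ and $m(x,0)=0$. Interpolate linearly in $\beta$, and extend constantly outside $[0,1/2]$. This model is continuous, 2-Lipschitz in $\beta$, and correct at $\beta_0=0$.

Choose $q\ge n$ so that $f_q=1$ at the negative donors, while $f_q(x)=x/3$ outside a set of length at most $1/n$ containing no positive donor. Then $\hat\beta=2^{-q}$ is asymptotically linear with zero influence function. Recipients outside that set receive their nearest positive donor. Hence $\sum_jW_j^2\to0$, but $\hat\mu_A\to1$ and $\mu_y\to0$. Theorem 2 of CCCB therefore needs an additional hypothesis.

### 3.2 Rate of convergence and sharpness

Below, $C$ and $c$ denote positive absolute constants whose values may change.

**Theorem 2.** *Assume (S1) and (S2), with outcomes in $[-2,2]$ and $w\le\kappa$. Take $g=m$, and suppose that $\mathbb E(\hat m(X)-m(X))^2\le r^2$ for both choices of $X$ in (M1). Then, for all $1\le k\le n$,*
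$$\mathbb E|\hat\mu_A-\mu_y|\le C\kappa\Bigg(r+\frac kn+\sqrt{\frac dn\log\Big(2+\frac{n\omega(r)}k\Big)}\Bigg)+C\sqrt{\frac{1+C_0}{n_{\rm P}}}.$$

The lower bound holds in one fixed superpopulation, which has no selection bias.

**Theorem 3.** *Let $X=(U,U')$ be uniform on $[0,1)^2$ under both $P$ and $Q$. Let $Y=U+\varepsilon$, where $\varepsilon$ is an independent fair sign, and assume (S1) and (S2). There is an absolute constant $C_1>1$ with the following property. For all $p\ge3$ and $C_1k/n\le r\le1$, there are a linear model with at most $p$ regressors that contains $m$, and a fit $\hat m$ in this model, such that $\|\hat m-m\|_\infty\le r$ always and*
$$|\mathbb E(\hat\mu_A-\mu_y)|\ge c\min\Bigg\{1,\ r+\sqrt{\frac pn\log\frac{nr}k}\Bigg\}.$$

**Corollary 1.** *Consider superpopulations satisfying (S1) in which the outcomes are bounded and $m(X)$ has a bounded density under $Q$, and designs satisfying (S2).*

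*(a) Fix sequences $k=o(n)$, $r\to0$ and $d$. PMM A is consistent for all these superpopulations, all classes of comparison dimension at most $d$, and all fits satisfying (M1) with $g=m$, if and only if*
$$\min(d,n)\log(1+nr/k)=o(n).$$

*(b) Let $d\ge75$, $n_{\rm P}\ge n$ and $C_1k/n\le r\le1$. Fix $\kappa\ge1$, $C_0$ and a density bound of at least one. Under the conditions of Theorem 2, the worst-case value of $\mathbb E|\hat\mu_A-\mu_y|$ has exact order $\min\{1,r+\sqrt{d\log(nr/k)/n}\}$.*

**Remark 2** (Regarding Corollary 1). For fixed $k$ and $r=n^{-a}$ with $0<a<1$, the threshold is $d=o(n/\log n)$. For unrestricted fits it is $k/(nr)\to\infty$. Since Theorem 3 uses the supremum norm, assuming uniform convergence would not move either threshold.

### 3.3 Consistency of PMM B

Let $\mathcal Y$ be the support of $Y_1$, and let $\Pi(y)$ be a point of $\mathcal Y$ nearest to $y$.

**Theorem 4.** *Assume (S1), (S2) and $\int|\hat m-m|\,dP\to0$ in probability. Suppose that $\Pi(m(x))$ is unique for $P$-almost every $x$. Then $\hat\mu_B\to\int\Pi(m)\,dP$ in probability. Thus PMM B is consistent if and only if $\int(\Pi(m)-m)\,dP=0$, and in particular if $m(X)\in\mathcal Y$ almost surely.*

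**Remark 3** (Regarding the support). For binary outcomes the limit is $P(m>1/2)$, which in general differs from the mean. The support inclusion that guarantees consistency is thus the reverse of the one in assumption (C1) of CCCB.

## 4 Conclusions

The price of fitting and matching on the same donors is governed by $d\log(nr/k)/n$. The ratio $nr/k$ compares the number of donors that the estimation error can interchange with the number that are averaged. Theorems 1 and 4 answer the two questions in Remark 2 of CCCB within the sampling model (S1).

The lower bound is a worst case over fitting methods. It does not show that least squares or any other standard method fails at the threshold. We also do not claim that Theorem 2 is sharp when $r$ is much smaller than $k/n$. Dependent selection of donors and variance estimation for growing models are not treated.

# Appendix

## A Auxiliary results

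We use the ghost sample of Vapnik and Chervonenkis, Dudley's chaining, and the following two results.

- **Haussler (1995).** Let $\nu$ be a probability measure and $0<\zeta\le1$. In a class of VC dimension at most $d$, a family of sets with pairwise distances $\nu(A\triangle A')>\zeta$ has at most $e(d+1)(2e/\zeta)^d$ members. By normalisation, this also holds if $\nu$ has mass less than one.
- **Finner (1992).** Let $h_u\ge0$ be finitely many functions of independent variables, and let $p_u\ge0$. Suppose that, for each variable, the $p_u$ of the functions depending on it sum to at most one. Then $\mathbb E\prod_uh_u^{p_u}\le\prod_u(\mathbb Eh_u)^{p_u}$.

### A.1 Reduction to a pooled sample

Let $X\sim P$ be a new recipient, and let $J$ be uniform among its $k$ donors. Write $\mathbb E^*$ for expectation given the donors. For a function $h(x,j)$, which may depend on the donors, put
$$\hat{\mathbb E}h=\frac1N\sum_{i\in S_{\rm P}}\frac1{\pi_ik}\sum_th(\tilde X_i,\hat\nu(i,t)).$$
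By (S1) and (S2),
$$\mathbb E[\hat{\mathbb E}h\mid\text{donors}]=\mathbb E^*h(X,J),\qquad\mathbb V[\hat{\mathbb E}h\mid\text{donors}]\le(1+C_0)\sup h^2/n_{\rm P}.\tag{2}$$
By truncation, $\hat{\mathbb E}h\to\int h\,dP$ in probability for every fixed integrable $h(x)$.

Pair each donor covariate with a new draw from $Q$, and order each pair by a fair coin. This gives $M=2n$ points $Z=(Z_1,\dots,Z_M)$ that are i.i.d. and independent of the coins. Let $S$ be the set of donor positions, index the donors by $S$, and write $f_i=f(Z_i)$.

A *query* $u=(i,\tau)$ consists of an index $i\le M$ and an ordering $\tau$ of all indices. Let $\lambda$ be the uniform law on queries. Rank the indices $j$ by $|f_j-f_i|$, breaking ties by $\tau$. Let $\mathcal N_t^f(u)$ be the first $t$ indices (all of them if $t\ge M$), and let $D^f(u)$ be the first $k$ members of $S$. Given $Z$, only finitely many rankings occur, so the suprema below cause no measurability problem.

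For $\kappa\ge1$, put
$$v_i=\mathbf 1\{i\notin S\}\min(w(Z_i)/\kappa,1),\qquad V_j(f)=\frac1k\int v_i\mathbf 1\{j\in D^f\}\,d\lambda.$$
The added points are independent of the donors. Hence, for PMM A,
$$\mathbb E^*h(X,J)=2\kappa\,\mathbb E\Big[\int\frac{v_i}k\sum_{j\in D^{\hat m}}h(Z_i,j)\,d\lambda\ \Big|\ \text{donors}\Big]\tag{3}$$
up to an error of at most $\sup|h|\int(w-\kappa)_+dQ$.

We need three elementary facts. The first is a version of the lemma of Stone (1977):
$$\lambda\{j\in\mathcal N_t^f\}\le3t/M\quad\text{for every }j.\tag{4}$$
If $f_i>f_j$ and $j\in\mathcal N_t^f(i,\tau)$, fewer than $t$ indices have values in $(f_j,f_i]$. So there are fewer than $t$ such $i$, and likewise on the other side. If $b$ indices have the value $f_j$, each selects $j$ with probability at most $t/b$. This proves (4). With $e_t(f)=\lambda\{D^f\not\subset\mathcal N_t^f\}$, it follows that for every index set $A$,
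$$\frac1k\int|D^f\cap A|\,d\lambda\le\frac{3t|A|}{kM}+e_t(f).\tag{5}$$

Second, for non-decreasing $\chi$ with $|\chi|\le2$,
$$\int\max_{j\in\mathcal N_t^f}|\chi(f_j)-\chi(f_i)|\,d\lambda\le8t/M.\tag{6}$$
Indeed, if $f_i$ is the order statistic $f_{(q)}$, its neighbours lie in $[f_{(q-t)},f_{(q+t)}]$, with ranks truncated to $[1,M]$. Summing over $q$ counts each increment of $\chi$ at most $2t$ times.

Third, let $8k\le t\le M$ and $\mathcal E_t^{f'}=\{u:|\mathcal N_t^{f'}(u)\cap S|\le t/4\}$, where $f'$ depends only on $Z$. Then, for all $u$ and $f$,
$$\mathbb P[u\in\mathcal E_t^{f'}\mid Z]\le e^{-t/8},\qquad e_t(f)\le\lambda(\mathcal E_t^{f'})+\frac8t\int|\mathcal N_t^f\setminus\mathcal N_t^{f'}|\,d\lambda.\tag{7}$$
The donor count has mean $t/2$ and is a constant plus at most $t$ fair Bernoulli variables. Hoeffding's inequality gives the first bound. For the second, $D^f\not\subset\mathcal N_t^f$ means that $\mathcal N_t^f$ has fewer than $k\le t/8$ donors. Outside $\mathcal E_t^{f'}$, this forces $|\mathcal N_t^{f'}\setminus\mathcal N_t^f|\ge t/8$, and the two neighbourhoods have equal size.

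### A.2 Counting matchings

Fix $Z$, $r>0$ and $\eta\ge0$. Let $\mathcal F(r,\eta)$ consist of the $f\in\mathcal F$ such that
$$\#\{i:|f_i-g_i|>r/\epsilon\}\le\epsilon M\quad\text{for all }\epsilon\in(0,1]\text{ with }\epsilon\ge\eta .$$
Let $n_b$ count the $g_i$ in $[br,(b+1)r)$, and put $\Gamma=M^{-1}\sum_{b\in\mathbb Z}n_b^2$ and $\gamma=2+\Gamma/k$. Since $\mathbb E\Gamma\le1+M\omega(r)$, Jensen's inequality gives
$$\mathbb E\log\gamma\le2\log(2+n\omega(r)/k).\tag{8}$$
We also allow $r=\infty$, with $\mathcal F(r,\eta)=\mathcal F$ and $\Gamma=M$.

**Lemma 1.** *Let $t\ge1$ be an integer and let $\epsilon\in(0,1]$ satisfy $\epsilon\ge\eta$. There are index sets $B_i$ of size at most $C(t+\Gamma/\epsilon^2)$, depending only on $Z$, such that $\int|\mathcal N_t^f\setminus B_i|\,d\lambda\le26\epsilon t$ for all $f\in\mathcal F(r,\eta)$.*

*Proof.* If $r=\infty$, take all indices. Otherwise let $\rho=r/\epsilon$ and $K_0=t+\lceil7\Gamma/\epsilon^2\rceil$. Number the indices in increasing order of $g_i$, and put $B_i=\{j:|j-i|\le4K_0\}$.

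By Cauchy–Schwarz, the number of ordered pairs with $|g_i-g_j|\le2\rho$ is at most $(2\lceil2/\epsilon\rceil+1)\sum_bn_b^2\le7M\Gamma/\epsilon$. Call $i$ bad if $|f_i-g_i|>\rho$, or if more than $K_0$ indices $j$ satisfy $|g_j-g_i|\le2\rho$. At most $2\epsilon M$ indices are bad. Bad $i$ contribute at most $2\epsilon t$ to the integral. By (4), bad neighbours $j$ contribute at most $6\epsilon t$.

Suppose that $i$ and $j$ are good and $j\in\mathcal N_t^f(i,\tau)\setminus B_i$, say $j>i+4K_0$. Every $l\in[i+K_0,i+3K_0]$ satisfies $g_i+2\rho<g_l<g_j-2\rho$. If $l$ is good, then $f_i<f_l<f_j$, which can hold for fewer than $t$ indices. So $B_i$ contains at least $K_0$ bad indices. Each index lies in at most $9K_0$ of the sets $B_i$. Hence there are at most $18\epsilon M$ such $i$, and they contribute at most $18\epsilon t$. ∎

**Lemma 2.** *Let $A^f=\mathcal N_t^f$ with $t\le M$, or let $A^f=D^f$ and $t=k$. Suppose that $|B_i|\le K$, where $K\ge t$, and that $\int|A^f\setminus B_i|\,d\lambda\le\beta t$ for all $f\in\mathcal G\subset\mathcal F$. For $0<\epsilon\le1$, there is $\mathcal G'\subset\mathcal G$ with $\log|\mathcal G'|\le Cd\log(2K/(\epsilon t))$ such that each $f\in\mathcal G$ has an $f'\in\mathcal G'$ with*
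$$\int|A^f\setminus A^{f'}|\,d\lambda\le(2\beta+\epsilon)t.$$

*Proof.* Let $\nu$ give mass $1/(MK^2)$ to $(Z_i,Z_j,Z_l)$ for each $i$ and each $j,l\in B_i$. Its total mass is at most one. Take a maximal family in $\mathcal G$ with pairwise distances $\nu(C_f\triangle C_{f'})>(\epsilon t/K)^2$. Haussler's theorem bounds its size, and each $f$ is within that distance of some member $f'$.

For a query, put $a=|A^f\setminus A^{f'}|$ and $b=|A^f\setminus B_i|+|A^{f'}\setminus B_i|$. At least $(a-b)_+^2$ pairs $j,l\in B_i$ have $j\in A^f\setminus A^{f'}$ and $l\in A^{f'}\setminus A^f$. The two functions rank each such pair in opposite orders, with the same tie-breaking. So $(Z_i,Z_j,Z_l)$ or $(Z_i,Z_l,Z_j)$ belongs to $C_f\triangle C_{f'}$. Therefore
$$\int(a-b)_+^2\,d\lambda\le K^2\nu(C_f\triangle C_{f'})\le\epsilon^2t^2,$$
and Cauchy–Schwarz completes the proof. ∎

Call a $Z$-measurable number $\delta\in(0,1/2]$ *admissible* if $\delta^2\ge\eta$ and $n\delta\ge d\log(\gamma/\delta)$. On this range $\log(\gamma/\delta)\le2\delta^{-1}\log\gamma$. Hence
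$$\delta=\sqrt{2d\log(\gamma)/n+\eta}\tag{9}$$
is admissible whenever it is at most $1/2$.

**Lemma 3.** *For admissible $\delta$, there is an event $\Omega$ determined by $(Z,S)$, with $\mathbb P[\Omega^c\mid Z]\le\delta^2$, on which*
$$e_t(f)\le C(e^{-t/32}+\delta)\quad\text{for all }t\ge8k\text{ and }f\in\mathcal F(r,\eta).$$

*Proof.* For $t\ge M$ we have $e_t=0$. Consider $t=2^\ell k<M$ with $8\le2^\ell\le16/\delta$. Apply Lemmas 1 and 2 with $\epsilon=\delta$. They give a net, depending only on $Z$, with approximation error $C\delta t$ and log-cardinality at most $Cd\log(\gamma/\delta)\le Cn\delta$.

For $f'$ in the net, we use Finner's inequality to obtain a tail bound of the kind in Gavinsky et al. (2015). Take
$$h_u=\exp\big(\tfrac t{16}\mathbf 1\{u\in\mathcal E_t^{f'}\}\big),\qquad p_u=\frac{n\lambda\{u\}}{3t}.$$
Each coin concerns two indices, so (4) gives the condition on the $p_u$. By (7), $\mathbb E[h_u\mid Z]\le1+e^{-t/16}$. Thus
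$$\mathbb E\big[\exp\{n\lambda(\mathcal E_t^{f'})/48\}\mid Z\big]\le\exp\{ne^{-t/16}/(3t)\}.$$
It follows that $\lambda(\mathcal E_t^{f'})\le2e^{-t/16}+C'\delta$, except with probability $e^{-C'n\delta/48}$.

Since $n\delta\ge\log(2/\delta)$, a large absolute $C'$ makes the total failure probability over all these $t$ and $f'$ at most $\delta^2$. By (7), $e_t(f)\le2e^{-t/16}+C\delta$ at these values of $t$. The remaining values follow because $e_t$ is non-increasing and the largest $2^\ell$ is at least $8/\delta$. ∎

**Lemma 4.** *Let $\delta$ be admissible and put $\bar V_j=\min(V_j,14\delta^{-1/2}/n)$. On $\Omega$, every $f\in\mathcal F(r,\eta)$ satisfies*
$$\|V(f)-\bar V(f)\|_1\le C\delta,\qquad\|\bar V(f)\|_3^3\le Cn^{-2},\qquad\|\bar V(f)\|_2^2\le C/n.\tag{10}$$
*Suppose that, given $(Z,S)$, the variables $\xi_j$, $j\in S$, are independent, centred and bounded by one. Then, on $\Omega$,*
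$$\mathbb E\Big[\sup_{f\in\mathcal F(r,\eta)}\langle V(f),\xi\rangle^2\ \Big|\ Z,S\Big]\le C\Big(\delta^2+\frac{d\log\gamma}n\Big).\tag{11}$$

*Proof.* For $a\ge1$, apply (5) with $t=\lceil8ak\rceil$ and $A=\{j:V_j>14a/n\}$. Lemma 3 gives
$$\sum_j(V_j-14a/n)_+\le C(e^{-a/4}+\delta).$$
This also holds for $0\le a<1$, since $\sum_jV_j\le1$. Taking $a=\delta^{-1/2}$ proves the first bound in (10). The identity $x^3=6\int_0^\infty y(x-y)_+dy$ gives
$$\|\bar V\|_3^3\le Cn^{-2}\int_0^{\delta^{-1/2}}a(e^{-a/4}+\delta)\,da\le Cn^{-2}.$$
The third bound follows from $\|y\|_2^2\le\|y\|_1^{1/2}\|y\|_3^{3/2}$.

For $\epsilon\in[\delta,1]$, apply Lemma 1 with $t=\lceil8k/\epsilon\rceil$ and with $\epsilon^2$ in place of $\epsilon$. We obtain sets of size at most $Ck\gamma/\epsilon^4$ with
$$\int|D^f\setminus B_i|\,d\lambda\le ke_t(f)+26\epsilon^2t\le C\epsilon k.$$
By Lemma 2, the vectors $\bar V(f)$ have a $C\epsilon$-net in $\ell_1$ of log-cardinality at most $Cd\log(\gamma/\epsilon)$. The net consists of such vectors and depends only on $(Z,S)$.

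Let $y_\ell(f)$ be the approximation at $\epsilon=2^{-\ell}$, for all $\ell\ge0$ with $2^{-\ell}\ge\delta$, and put $y_{-1}=0$. Then $\langle V(f),\xi\rangle$ differs from $\sum_\ell\langle y_\ell-y_{\ell-1},\xi\rangle$ by at most $C\delta$. The same interpolation inequality gives $\|y_\ell-y_{\ell-1}\|_2\le C2^{-\ell/4}n^{-1/2}$. At level $\ell$ there are at most $\exp\{Cd(\ell+\log\gamma)\}$ such differences. By Hoeffding's inequality and a union bound, their largest absolute inner product with $\xi$ has $L^2$ norm at most
$$C2^{-\ell/4}\sqrt{d(\ell+\log\gamma)/n}.$$
Summing over $\ell$ proves (11). ∎

### A.3 A sufficient condition for assumption (M2)

Let $w\le\kappa$, $\mathbb EY_1^2<\infty$ and $d\log n=O(\sqrt n)$. With $r=\infty$ and $\eta=0$, the value $\delta=3d\log(n)/n$ is admissible for large $n$. By (3) and (10),
$$\mathbb E^*|Y_J|\mathbf 1\{|Y_J|>b\}\le C\kappa\Big[\Big(\frac1n\sum_jY_j^2\mathbf 1\{|Y_j|>b\}\Big)^{1/2}+\big(\delta+\mathbb P[\Omega^c\mid\text{donors}]\big)\max_j|Y_j|\Big].$$
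The second term is $o_P(1)$, since $\max_j|Y_j|=o_P(\sqrt n)$. The limit of the first tends to zero as $b\to\infty$. Now (2) and Markov's inequality give (M2).

## B Main results

### B.1 Proof of Theorem 1

**Step 1: the pooled sample.** Let $\psi$ be bounded with $\mathbb E[\psi(X_1,Y_1)\mid X_1]=0$, and put $\xi_j=\psi(X_j,Y_j)$. For fixed $\kappa$ and integer $a$, we show that
$$\lim_{a\to\infty}\limsup_n\mathbb E\,e_{ak}(\hat m)=0,\qquad\mathbb E|\langle V(\hat m),\xi\rangle|\to0.\tag{12}$$
Put $s=n\omega(r)/k$. By passing to subsequences, it is enough to treat two cases.

*Case 1: $s$ is bounded away from zero.* Then (1) gives $d\log(2+s)=o(n)$, which is all that this case uses. Fix $\eta>0$. By (M1) and Markov's inequality, there is an integer $L$ such that $\hat m\in\mathcal F(Lr,\eta)$ with probability at least $1-\eta$ for large $n$.

Take $\delta$ from (9), at radius $Lr$. By (8), $\mathbb E\delta^2\le\eta+o(1)$. The probability that $\delta>1/2$ or that $\Omega$ fails is at most $5\mathbb E\delta^2$. Lemmas 3 and 4 therefore bound the upper limits in $n$ in (12) by $C(e^{-a/32}+\sqrt\eta)$ and $C\sup|\psi|\sqrt\eta$. Let $\eta\to0$.

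*Case 2: $s\to0$.* Choose integers $L_n\to\infty$ with $L_ns\to0$. Put $\rho=L_nr$ and $\mathcal B=\{i:|\hat m_i-g_i|>\rho\}$. Then $\mathbb E|\mathcal B|=o(n)$ and $n\omega(4\rho)=o(k)$.

Let $A^f$ be either $\mathcal N_t^f$ with $t=ak$ for fixed $a\ge8$, or $D^f$ with $t=k$. The candidates are all indices in the first case and the members of $S$ in the second. Call a candidate $l\ne i$ *marginal* if $|g_l-g_i|$ is within $4\rho$ of the $t$-th smallest such distance among the other candidates. Conditioning on $S$ and all points except $Z_l$ shows that this has probability at most $2\omega(4\rho)$.

For $i\notin\mathcal B$, pair the elements $l\in A^{\hat m}\setminus A^g$ with the elements $j\in A^g\setminus A^{\hat m}$. If neither member of a pair is in $\mathcal B$, then
$$|g_j-g_i|\le\max_{j'\in A^g}|g_{j'}-g_i|\le|g_l-g_i|\le|g_j-g_i|+4\rho.$$
So $l$ is marginal or $l=i$. The latter requires another index with the value $g_i$, which has probability at most $M\omega(\rho)$. Queries with $i\in\mathcal B$ contribute $o(k)$ in expectation. Consequently
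$$\mathbb E\int|A^{\hat m}\setminus A^g|\,d\lambda\le o(k)+\mathbb E\int\big(|A^{\hat m}\cap\mathcal B|+|A^g\cap\mathcal B|\big)d\lambda.\tag{13}$$

For $A=\mathcal N_{ak}$, the right side is $o(k)$ by (4). Then (7) with $f'=g$ gives $\mathbb Ee_{ak}(f)\le e^{-a/8}+o(1)$ for both $f=\hat m$ and $f=g$. This proves the first part of (12).

For $A=D$, the right side of (13) is now $o(k)$ by (5), on letting $n\to\infty$ and then $a\to\infty$. Hence $\mathbb E\|V(\hat m)-V(g)\|_1\to0$. The argument of Case 1 applies to the class $\{g\}$ and gives $\mathbb E|\langle V(g),\xi\rangle|\to0$. This proves (12).

**Step 2: a random recipient.** Combine (3) and (12), and let $\kappa\to\infty$. Together with (2), this gives
$$\hat{\mathbb E}\,\psi(X_J,Y_J)\to0\quad\text{in probability}.\tag{14}$$
For any set $A$ of donors determined by the donor data, (3) and (5) give
$$\mathbb P[J\in A]\le\int(w-\kappa)_+dQ+3\kappa a\,\mathbb E|A|/n+2\kappa\,\mathbb Ee_{ak}(\hat m).$$
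Choosing first $\kappa$ and then $a$, we see that for each $\zeta>0$ there is $\zeta'>0$ such that
$$\limsup_n\mathbb E|A|/n\le\zeta'\quad\Longrightarrow\quad\limsup_n\mathbb P[J\in A]\le\zeta.\tag{15}$$

In the same way, (3), (6) and (12) show that $\arctan\hat m(X_J)-\arctan\hat m(X)\to0$ in probability. We may replace $\hat m$ by $g$ at $X_J$, by (M1) and (15). We may also do so at $X$, by (M1) and $P\ll Q$. Since $g(X)$ has a fixed law, $g(X_J)-g(X)\to0$ in probability.

By Lusin's theorem, there are uniformly continuous functions $\phi_0$ for which $Q(\phi_0(g)\ne m)$ is arbitrarily small. Using (15) and $P\ll Q$ again, we obtain
$$m(X_J)-m(X)\to0\quad\text{in probability}.\tag{16}$$

**Step 3: truncation.** For a donor, let $\varepsilon=Y-m(X)$, with positive and negative parts $\varepsilon^\pm$. Put $p_\pm=\mathbb E[\min(\varepsilon^\pm,b)\mid X]$ and $p_0=\min(p_+,p_-)$. With $0/0=0$, define
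$$\psi_b=\frac{p_0}{p_+}\min(\varepsilon^+,b)-\frac{p_0}{p_-}\min(\varepsilon^-,b).$$
This function is conditionally centred and satisfies $|\psi_b|\le\min(|\varepsilon|,b)$. As $b\to\infty$, $p_+$ and $p_-$ have the same limit, so $\psi_b\to\varepsilon$ almost surely.

Now evaluate $\psi_b$ at donor $J$, with $X$ again the recipient. Put $G=Y_J-m(X)$ and $H=\min(b,|m(X_J)-m(X)|)$. Then $|\psi_b|\le|G|+H$. For all $\zeta,L>0$, it follows that
$$|G-\psi_b|\le\zeta+H+2|G|\mathbf 1\{|G|>L\}+2L\mathbf 1\{|G-\psi_b|>\zeta\}.$$
Apply $\hat{\mathbb E}$. By (M2) and integrability of $m$, a large $L$ makes the third term asymptotically small in probability. By (2), (15) and (16), a large $b$ then does the same for the fourth term. For that $b$, (16) gives $\hat{\mathbb E}H\to0$ and (14) gives $\hat{\mathbb E}\psi_b\to0$.

Thus $\hat\mu_A-\hat{\mathbb E}m(X)=\hat{\mathbb E}G\to0$ in probability. Both $\hat{\mathbb E}m(X)$ and $\mu_y$ converge to $\int m\,dP$. ∎

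### B.2 Proof of Theorem 2

We may assume $d<\infty$. Write $\Delta(r)=\sqrt{d\log(2+n\omega(r)/k)/n}$, and put
$$R(f)^2=\frac1M\sum_i(f_i-m_i)^2,\qquad T(f)=\int\frac{v_i}k\sum_{j\in D^f}(Y_j-m_i)\,d\lambda.$$
Then $\mathbb ER(\hat m)^2\le r^2$. By (2), (3) and $\mathbb V\mu_y\le4/N$, it suffices to prove $\mathbb E|T(\hat m)|\le C(r+k/n+\Delta(r))$.

Fix $r'>0$, and take $\delta$ from (9) at radius $r'$ with $\eta=0$. Every $f\in\mathcal F$ with $R(f)\le r'$ belongs to $\mathcal F(r',0)$, by Markov's inequality. Let $\chi$ be truncation to $[-2,2]$, and decompose
$$Y_j-m_i=\varepsilon_j+(m_j-\chi(f_j))+(\chi(f_j)-\chi(f_i))+(\chi(f_i)-m_i).$$
Suppose that $\delta\le1/2$ and that $\Omega$ holds. The four contributions to $T(f)$ are bounded as follows.

1. The first is $\langle V(f),\varepsilon\rangle$, to which (11) applies with $\xi=\varepsilon/4$.
2. The second is at most $C(R(f)+\delta)$ in absolute value, by (10) and Cauchy–Schwarz.
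3. The third is at most $C(k/n+\delta)$ in absolute value. Use (6) and Lemma 3 with $t=8k+\lceil32\log(1/\delta)\rceil$, and recall that $\log(2/\delta)\le n\delta$.
4. The fourth is at most $R(f)$ in absolute value.

In all cases $|T(f)|\le4$, and the excluded events have probability at most $5\mathbb E\delta^2$. By (8),
$$\mathbb E\big[(|T(\hat m)|-CR(\hat m))_+^2\,\mathbf 1\{R(\hat m)\le r'\}\big]\le C(k/n+\Delta(r'))^2.$$
Apply this with $r'=2^\ell r$ for $\ell\ge0$. We have $\Delta(2^\ell r)\le\sqrt{1+\ell}\,\Delta(r)$ and $\mathbb P[R(\hat m)>2^{\ell-1}r]\le4^{1-\ell}$. Splitting according to the dyadic range of $R(\hat m)$ and using Cauchy–Schwarz gives
$$\mathbb E|T(\hat m)|\le Cr+C\sum_{\ell\ge0}2^{-\ell}\big(k/n+\sqrt{1+\ell}\,\Delta(r)\big)\le C(r+k/n+\Delta(r)).\qquad∎$$

### B.3 Proof of Theorem 3

The construction stores several binary decisions in the digits of each coefficient, as in the bit extraction method of Bartlett et al. (1998). Symbols introduced here are local to this proof. Fix absolute constants $K\ge32$ and $0<\alpha\le1/(32K)$ such that
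$$2K(6\alpha+16e^{-K/32})\le1/128.$$
The constant $C_1$ is then chosen sufficiently large. Note that $n\ge C_1$.

**Step 1: the model.** Put $L=\lfloor n/(Kk)\rfloor$ and $B=\lfloor\log_8(rL)\rfloor$. Then $Kk\le n/L\le2Kk$, $rL\ge8$ and $B\ge c\log(nr/k)$.

Call a unit *movable* if $U<1/2$ and $U'<2\alpha$, and an *anchor* otherwise. Use $U'$ to split the movable region into $H=(p-2)B$ cells of probability $\alpha/H$. Label them $(l,b)$, with $1\le l\le p-2$ and $1\le b\le B$. Define
$$Lf_\theta(X)=\lfloor LU\rfloor+\begin{cases}(LU-\lfloor LU\rfloor)/4&\text{for an anchor},\\8^{b-1}\theta_l&\text{in cell }(l,b).\end{cases}$$
These functions and $m$ span a space of dimension at most $p$. For $\theta\in[0,1]^{p-2}$, we have $\|f_\theta-m\|_\infty\le8^{B-1}/L\le r/8$.

Take $\theta_l=4\sum_{b=1}^Bz_{lb}8^{-b}$ with $z_{lb}\in\{0,1\}$. The fractional part of $8^{b-1}\theta_l$ lies in $[0,1/14]$ if $z_{lb}=0$, and in $[1/2,4/7]$ if $z_{lb}=1$. Call the cell *shown* in the first case and *hidden* in the second.

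We refer to $Lf_\theta(X)$ as the position of a unit. All positions lie in the *periods* $[q,q+1)$, $0\le q<L$. Anchors lie in the *zones* $[q,q+1/4)$.

**Step 2: donor weights.** Let $\mathcal H$ record all donor residuals and the type of each donor (anchor, or which cell). Let $\theta$ be $\mathcal H$-measurable. Let $\mathcal A$ be the event that at most $2\alpha n$ donors are movable, so that $\mathbb P[\mathcal A^c]\le e^{-\alpha n/3}$. In this step we condition on $\mathcal H$ and assume $\mathcal A$.

The donor positions are independent. An anchor's position has density between $2/L$ and $8/L$ on the zones. A movable unit falls in any given period with probability at most $2/L$. Any $\ell\ge1$ given zones contain on average at least $Kk\ell/4$ anchor donors. Chernoff's inequality gives
$$\mathbb P[\text{these zones contain fewer than }k\text{ anchor donors}\mid\mathcal H]\le e^{-K\ell/32}.\tag{17}$$
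Put $p_j=\mathbb P[J=j\mid\mathcal H]$. By symmetry it is constant within each type. We claim that
$$p_j\ge\frac1{64n}\ \text{ for shown donors},\qquad p_j\le\frac1{128n}\ \text{ for hidden donors}.\tag{18}$$

Let a shown donor $j$ have position $y$, and put $\zeta=kL/(64n)$. The interval $[y,y+2\zeta]$ lies within a zone. The recipient falls in $(y,y+\zeta)$ with probability at least $2\zeta/L=k/(32n)$. In that case, all donors at least as close as $j$ lie in $[y,y+2\zeta]$. The expected number of other donors there is at most
$$16n\zeta/L+4\alpha n/L\le k/2.$$
With probability at least $1/2$ there are fewer than $k$ of them, and then $J=j$ with probability $1/k$. This proves the first bound.

Let $j$ be hidden, and suppose that the recipient's period is at distance $\ell$ from that of $j$. At least $\ell-1$ zones lie strictly between them. If the recipient is an anchor, its own zone is also strictly closer to it than $j$ is. So at least $\max(1,\ell-1)$ zones are strictly closer, unless the recipient is movable and $\ell\le1$. That exception has probability at most $6\alpha/L$. Each period has recipient probability at most $2/L$. By (17),
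$$p_j\le\frac1{kL}\Big(6\alpha+4\sum_{\ell\ge0}e^{-K\max(1,\ell-1)/32}\Big)\le\frac{2K}n(6\alpha+16e^{-K/32})\le\frac1{128n}.$$

**Step 3: the overfitting term.** Let $\Sigma_1,\dots,\Sigma_H$ be the sums of $\varepsilon_j=Y_j-U_j$ over the cells. Show exactly the cells with positive sums. The residuals of the anchors contribute zero in expectation, because they affect neither $\theta$ nor $\mathcal A$. Given the types, each $\Sigma_h$ is symmetric. Hence (18) yields
$$\mathbb E\varepsilon_J\ge\frac{H\,\mathbb E|\Sigma_1|}{256n}-2e^{-\alpha n/3}.$$
With $v=\alpha n/H$, we have $\mathbb E\Sigma_1^2=v$ and $\mathbb E\Sigma_1^4\le v+3v^2$. Hölder's inequality gives
$$\mathbb E|\Sigma_1|\ge\frac v{\sqrt{1+3v}}\ge\frac12\min(v,\sqrt v).$$
For large $C_1$, it follows that $\mathbb E\varepsilon_J\ge c\min(1,\sqrt{H/n})$.

By (2), the bias is $\mathbb E(U_J-U)+\mathbb E\varepsilon_J$. Consider also the rule that shows exactly the cells with negative sums. Reversing all residuals shows that it has the same first term and the opposite second term. One of the two rules therefore has absolute bias at least
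$$c\min\big\{1,\sqrt{p\log(nr/k)/n}\big\}.$$

**Step 4: the term $r$.** Put $h=\lfloor rL/8\rfloor\ge rL/16$. Define a non-random $f$ by keeping the anchor positions and placing each movable unit at $\lfloor LU\rfloor+h+1/2$. Then $\|f-m\|_\infty\le r$, and $f$ and $m$ span a model with two regressors. Also $\mathbb E\varepsilon_J=0$.

Step 2 applies with all movable donors hidden. So
$$\mathbb P[J\text{ is movable}]\le\alpha/64+e^{-\alpha n/3}\le\alpha/2.$$
A match whose positions differ by more than $\ell+1$ passes over the $\ell$ zones next to the recipient's period on one side. By (17), $\mathbb E|f(X_J)-f(X)|\le4/L+e^{-\alpha n/3}$. Since $|f(X)-U-(h/L)\mathbf 1\{X\text{ is movable}\}|\le1/L$, we get
$$\mathbb E(U_J-U)\ge\frac{\alpha r}{32}-\frac6L-e^{-\alpha n/3}\ge cr.$$
The last inequality holds for large $C_1$, because $rL\ge C_1/(2K)$ and $r\ge C_1/n$. Taking the fit with the larger absolute bias from Steps 3 and 4 proves the theorem. ∎

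### B.4 Proof of Corollary 1

A bounded density gives $\omega(r)=O(r)$, so sufficiency in (a) follows from Theorem 1.

Suppose that $\min(d,n)\log(1+nr/k)\ge c_0n$ along a subsequence, for some $c_0>0$. Then $nr/k\ge e^{c_0}-1$ and $\min(d,n)\to\infty$. For a suitable constant $L$, the number $r'=Lr$ satisfies $nr'/k\ge\max(C_1,1+nr/k)$, and eventually $r'\le1$.

Along the subsequence, apply Theorem 3 with $r'$ and $p=\lfloor\min(d,n)/25\rfloor$. Elsewhere take $\hat m=m$. The fit satisfies (M1), and its bias does not tend to zero. By (2), $\hat\mu_A-\mu_y$ is bounded in $L^2$, so it cannot tend to zero in probability.

For (b), combine Theorem 2, the bound $\mathbb E|\hat\mu_A-\mu_y|\le4$, and Theorem 3 with $p=\lfloor\min(d,25n)/25\rfloor$. ∎

### B.5 Proof of Theorem 4

Here $J$ refers to PMM B, for which (2) also holds. Fix $x$ and $\zeta>0$. Since $\Pi(m(x))\in\mathcal Y$ and $k/n\to0$, with probability tending to one at least $k$ donor outcomes lie within $\zeta$ of $\Pi(m(x))$. Every donor $j$ chosen for $x$ then satisfies
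$$|Y_j-m(x)|\le|\Pi(m(x))-m(x)|+\zeta+2|\hat m(x)-m(x)|.$$
The set $\mathcal Y$ is closed and the nearest point is unique. Integrating over $x$ therefore gives $G:=|Y_J-\Pi(m(X))|\to0$ in probability.

Choose $b$ with $\mathbb P[|Y_1|\le b]>0$. With probability tending to one, at least $k$ donors have $|Y_j|\le b$, and then $|Y_J|\le2|\hat m(X)|+b$. Also $|\Pi(m)|\le2|m|+b$. On that event,
$$G\le2|\hat m(X)-m(X)|+\min\{G,\ 4|m(X)|+2b\}.$$
The hypothesis on $\hat m$ and dominated convergence give $\mathbb E^*G\to0$ in probability. By (2), $\hat{\mathbb E}G\to0$ in probability. Finally, $\hat{\mathbb E}\,\Pi(m(X))\to\int\Pi(m)\,dP$ and $\mu_y\to\int m\,dP$. ∎
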